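# On the Divergence Between Vector Quantizers: A Short Proof by Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vasconcelos showed that Kullback–Leibler (KL) retrieval between vector quantizers (VQs) reduces to a closed-form nearest neighbor criterion, and gave conditions under which a related approximation for Gauss mixtures (GMs) is exact. His derivation partitions the feature space, computes truncated moments on each cell, and follows them as the covariances vanish. We give a shorter proof that needs none of these steps. It rests on one observation: a quadratic that is negative at a point $a$ lies everywhere below $-c+B\|x-a\|^4$, for some $c,B>0$. A single expectation then 1) proves the VQ theorem, with an error bound, and 2) shows that the GM approximation is asymptotically exact for arbitrary covariances. The exactness theorem follows from the identity with which the argument begins.

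**Index Terms**—Asymptotic likelihood approximation (ALA), Gauss mixture (GM), Kullback–Leibler (KL) divergence, probabilistic image retrieval, vector quantizer (VQ).

## I. Introduction

A probabilistic retrieval system ranks image classes by the likelihood that they assign to the features of a query. For large queries, this amounts to ranking class densities by their KL divergence from the query density. When the densities are mixtures, the divergence involves the logarithm of a sum and generally has no closed form.

Vasconcelos [9] obtained two main results on this problem. The first [9, Theorem 3] concerns VQs, viewed as GMs of vanishing covariance. It says that the best class is found by sending each query codeword to its nearest database codeword, and then comparing distortions and weights. The second [9, Theorem 4] gives conditions under which an analogous formula for general GMs, the asymptotic likelihood approximation (ALA), is exact.

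We prove both results directly. Replacing a mixture by one of its components gives a familiar lower bound on the expected log-likelihood, so the work lies in showing that the loss tends to zero. When all covariances are multiplied by $\epsilon$, we bound the loss at *every* point $x$ by a constant times

$$\epsilon+\frac{\|x-a\|^4}{\epsilon},$$

where $a$ is the mean of the query component. The fourth central moment of that component is proportional to $\epsilon^2$, and the expected loss is therefore $O(\epsilon)$. No integral over a cell, tail estimate, or exchange of limit and integral is needed.

Section II sets up the problem and reviews earlier arguments. Section III treats VQs, Section IV treats the ALA, and Section V concludes. The proofs, which use no result from the references, are in the appendices.

## II. Probabilistic Retrieval With Mixtures

The feature space is $\mathbb R^n$, logarithms are natural, and covariance matrices are positive definite. We write $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$ and

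$$\mathcal G(x,\mu,\Sigma)=(2\pi)^{-n/2}|\Sigma|^{-1/2}e^{-\frac12\|x-\mu\|_\Sigma^2}.$$

The similarity between a query density $P$ and a database density $Q$ is the expected log

$$\mathrm{EL}(P\|Q)=\int P(x)\log Q(x)\,dx .$$

Maximizing it over $Q$ minimizes $\mathrm{KL}(P\|Q)=\mathrm{EL}(P\|P)-\mathrm{EL}(P\|Q)$.

### A. Probabilistic Models

Both densities are finite GMs,

$$P(x)=\sum_j p_j\,\mathcal G(x,a_j,S_j),\qquad Q(x)=\sum_k f_k(x),\qquad f_k(x)=q_k\,\mathcal G(x,b_k,\Sigma_k).$$

Multiplying every covariance by $\epsilon>0$ gives $P_\epsilon$, $Q_\epsilon$, and $f_{k,\epsilon}$. As in [9], a VQ is the limit $\epsilon\to0$ of such a family with $S_j=\Sigma_k=I$, and the means are its codewords.

The nearest neighbor assignment is defined, after components of weight zero are discarded, by

$$\alpha(j)=k\iff\|a_j-b_k\|^2_{\Sigma_k}<\|a_j-b_l\|^2_{\Sigma_l}\quad\text{for all }l\ne k.\tag{1}$$

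The inequality is strict in [9] as well. Every statement involving $\alpha$ thus presupposes that nearest neighbors are unique. Section III-C shows that this cannot be dropped.

### B. Component Matching

Let $\gamma$ assign to each query component a database component of positive weight, and set

$$L_\gamma(P\|Q)=\sum_jp_j\Big\{\log q_{\gamma(j)}+\log\mathcal G(a_j,b_{\gamma(j)},\Sigma_{\gamma(j)})-\tfrac12\operatorname{trace}[\Sigma_{\gamma(j)}^{-1}S_j]\Big\}.\tag{2}$$

Let $X_j$ have density $\mathcal G(\cdot,a_j,S_j)$. Expanding the square gives

$$E\|X_j-b_k\|^2_{\Sigma_k}=\|a_j-b_k\|^2_{\Sigma_k}+\operatorname{trace}[\Sigma_k^{-1}S_j],$$

so the term in braces is $E\log f_{\gamma(j)}(X_j)$. Since $\mathrm{EL}(P\|Q)=\sum_jp_jE\log Q(X_j)$,

$$\mathrm{EL}(P\|Q)-L_\gamma(P\|Q)=\sum_jp_j\,E\log\frac{Q(X_j)}{f_{\gamma(j)}(X_j)}\ \ge\ 0.\tag{3}$$

All expectations are finite, because $\log Q$ lies between a quadratic polynomial and a constant.

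### C. Earlier Arguments

The only earlier proof of the VQ theorem known to us is that of [9]. It splits the EL over the decision cells of $Q$ (Lemma 1), evaluates each piece through truncated means and covariances (Lemmas 3 and 4), identifies the limiting posteriors (Theorem 2), and takes the limit in two stages (Lemma 5 and Theorem 3). A complete account along that route also needs two estimates left implicit in [9]. The log posterior must converge under the integral sign. The truncated moments must converge at a sufficient rate, since they occur in terms multiplied by $1/\epsilon$. The lemma of Section III replaces this chain and both estimates.

Identity (3) is not new. It is the usual decomposition of a log-likelihood into a complete-data term and a log posterior [1], and it appears cell by cell in [9]. Component matching was also used by Goldberger, Gordon, and Greenspan [4], and related approximations and bounds are studied in [2], [5]. Nielsen and Sun [8] factor out the dominant component of a univariate mixture and bound the remaining ratios interval by interval. They observe that their bounds become tight as the variances vanish. We use the same factorization, but with one bound that holds on all of $\mathbb R^n$.

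For the entropy, which is the case $Q=P$, Kolchinsky and Tracey [6] and Furuya *et al.* [3] obtain exponentially small errors for well-separated components. These rates are sharper than ours, but the results do not cover two different codebooks.

Controlling a remainder by a higher moment is a classical device, familiar from Lyapunov's condition for the central limit theorem. Its closest use that we know is by Lu, Stuart, and Weber [7, Lemma 3.7], who obtain an $O(\epsilon)$ remainder for a KL divergence by Taylor expansion of a potential. They assume derivative bounds uniform in $\epsilon$, which generally fail for $-\epsilon\log Q_\epsilon$ at cell boundaries. The quartic bound used here involves no derivatives.

## III. KL Divergence Between Vector Quantizers

### A. Gauss Mixtures (GMs)

The following lemma is the only estimate required.

*Lemma 1:* For any GMs $P$ and $Q$ with assignment (1), there is a constant $K$ such that, for all $\epsilon>0$,

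$$0\le \mathrm{EL}(P_\epsilon\|Q_\epsilon)-L_\alpha(P_\epsilon\|Q_\epsilon)\le K\epsilon .$$

*Proof:* Given in Appendix I.

### B. Vector Quantizers (VQs)

Consider a query VQ with codewords $a_j$ and weights $p_j$, and database VQs $Q_1,\dots,Q_M$ with codewords $b_{i,k}$ and weights $q_{i,k}$. Let $\alpha_i$ be the assignment (1) for class $i$. The criterion of [9] is

$$J_i(\lambda)=\underbrace{\sum_jp_j\log\frac{p_j}{q_{i,\alpha_i(j)}}}_{R_i}+\lambda\underbrace{\sum_jp_j\|a_j-b_{i,\alpha_i(j)}\|^2}_{D_i}.$$

The EL between two sums of delta functions is understood, as in [9, Appendix VII], through the limit $\epsilon\to0$ with $\lambda=1/(2\epsilon)$. Individual scores generally diverge in this limit, so classes are compared through their differences. For scores $F_i(\epsilon)$, the limiting $\arg\max$ is the set of $i$ such that

$$\lim_{\epsilon\to0}\,[F_i(\epsilon)-F_m(\epsilon)]\in[0,+\infty]\quad\text{for every }m.$$

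The limiting $\arg\min$ is defined symmetrically.

*Theorem 1 ([9, Theorem 3], with an error bound):* Let $\lambda=1/(2\epsilon)$. Then

$$\mathrm{EL}(P_\epsilon\|Q_{i,\epsilon})=\kappa(\epsilon)-J_i(\lambda)+O(\epsilon),\tag{4}$$

where $\kappa(\epsilon)=\sum_jp_j\log p_j-\frac n2\log(2\pi e\epsilon)$ does not depend on $i$. Consequently, in the limit $\epsilon\to0$, $\lambda\to\infty$,

$$\arg\max_i\,\mathrm{EL}(P_\epsilon\|Q_{i,\epsilon})=\arg\min_i\,J_i(\lambda).\tag{5}$$

This set consists of the classes that minimize $R_i$ among those of least distortion $D_i$. For all sufficiently small $\epsilon$, it contains every exact maximizer of $\mathrm{EL}(P_\epsilon\|Q_{i,\epsilon})$.

*Proof:* Given in Appendix II.

The expansion also evaluates the divergence itself. If the query codewords are distinct, (4) applies with $P$ in place of $Q_i$, and the criterion is then zero. Subtracting the two expansions gives

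$$\mathrm{KL}(P_\epsilon\|Q_{i,\epsilon})=R_i+\frac{D_i}{2\epsilon}+O(\epsilon).$$

### C. Ties

The strict inequality in (1) cannot be replaced by a tie-breaking rule. Take $n=1$ and a query with the single codeword $0$. Let $Q_1$ have the single codeword $1$, and let $Q_2$ have the equally weighted codewords $\pm1$. However the tie is broken, $J_2-J_1=\log2$, so the criterion selects class 1.

On the other hand, $Q_{2,\epsilon}(x)/Q_{1,\epsilon}(x)=e^{-x/\epsilon}\cosh(x/\epsilon)$. For $X$ with density $P_\epsilon$, the inequality $\cosh t\ge e^{|t|}/2$ gives

$$\mathrm{EL}(P_\epsilon\|Q_{2,\epsilon})-\mathrm{EL}(P_\epsilon\|Q_{1,\epsilon})=E\log\cosh\frac X\epsilon\ \ge\ \sqrt{\frac2{\pi\epsilon}}-\log2\ \longrightarrow\ \infty .$$

The likelihood therefore selects class 2.

## IV. The Asymptotic Likelihood Approximation

For general GMs, [9] uses (2) with an assignment that takes the weights into account.

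*Definition 1 ([9]):* $\mathrm{ALA}(P\|Q)=L_\beta(P\|Q)$, where $\beta(j)$ is the strict minimizer over $k$ of

$$s_j(k)=\|a_j-b_k\|^2_{\Sigma_k}-\log q_k,$$

with the convention $-\log0=+\infty$.

The posterior probability of component $k$ at $x$ is $f_k(x)/Q(x)$. Its decision cell is $\chi_k=\{x:f_k(x)\ge f_l(x)\text{ for all }l\}$.

*Theorem 2:* Let $P$ and $Q$ be GMs.

a) ([9, Theorem 4]) Suppose that

1. for every $k$, the posterior of component $k$ equals one throughout $\chi_k$, and
2. the support of each query component lies within one cell.

Then $\mathrm{ALA}(P\|Q)=\mathrm{EL}(P\|Q)$.

b) Suppose instead only that the assignment (1) exists. Then, for all sufficiently small $\epsilon$,

$$0\le\mathrm{EL}(P_\epsilon\|Q_\epsilon)-\mathrm{ALA}(P_\epsilon\|Q_\epsilon)\le K\epsilon ,$$

where $K$ is the constant of Lemma 1.

*Proof:* Given in Appendix III.

Since Gaussians are positive everywhere, condition 1 holds literally only when $Q$ has a single component of positive weight. Vasconcelos notes this obstruction and intends the conditions to describe the VQ limit. Part a) is his theorem as stated, and part b) proves the intended limiting statement for arbitrary covariances.

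The score $s_j(k)$ differs from the one that determines the cell containing $a_j$, namely $\|a_j-b_k\|^2_{\Sigma_k}+\log|\Sigma_k|-2\log q_k$. Our proof uses $s_j$ exactly as defined in [9] and does not identify the two rules.

## V. Conclusion

The closed-form criterion for VQ retrieval follows from a standard identity and one pointwise inequality. The inequality holds on the whole feature space, so the decision cells never enter the estimate. Of the query components, the estimate uses only their means, covariances, and fourth moments. It also supplies an $O(\epsilon)$ error bound, both for the divergence between VQs and for the ALA.

## Appendix I: Proof of Lemma 1

Fix $j$, and write $a=a_j$ and $k=\alpha(j)$. For $l\ne k$,

$$\frac{f_{l,\epsilon}(x)}{f_{k,\epsilon}(x)}=A_l\,e^{h_l(x)/\epsilon},\qquad h_l(x)=\tfrac12\|x-b_k\|^2_{\Sigma_k}-\tfrac12\|x-b_l\|^2_{\Sigma_l},$$

where $A_l=(q_l/q_k)\sqrt{|\Sigma_k|/|\Sigma_l|}$ does not depend on $\epsilon$.

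By (1), there is a $c>0$ with $h_l(a)<-c$ for all $l\ne k$. The function $(h_l(x)+c)/\|x-a\|^4$ is continuous for $x\neq a$, is negative near $a$, and tends to zero at infinity. It is therefore bounded above. Hence there is a $B>0$ such that

$$h_l(x)\le-c+B\|x-a\|^4\qquad\text{for all }x\text{ and all }l\ne k .$$

With $A=\sum_{l\ne k}A_l$, it follows that

$$\frac{Q_\epsilon(x)}{f_{k,\epsilon}(x)}=1+\sum_{l\ne k}A_le^{h_l(x)/\epsilon}\le\big(1+Ae^{-c/\epsilon}\big)\,e^{B\|x-a\|^4/\epsilon}.$$

Taking logarithms, and using $\log(1+u)\le u$ and $e^{-c/\epsilon}\le\epsilon/c$,

$$\log\frac{Q_\epsilon(x)}{f_{k,\epsilon}(x)}\le\frac{A\epsilon}{c}+\frac{B\|x-a\|^4}{\epsilon}.\tag{6}$$

The $j$th component of $P_\epsilon$ is the law of $a+\sqrt\epsilon\,W$, where $W$ has density $\mathcal G(\cdot,0,S_j)$. Under it, the right side of (6) has expectation $(A/c+B\,E\|W\|^4)\,\epsilon$. Averaging over $j$ and applying (3) to $P_\epsilon$ and $Q_\epsilon$ proves the lemma. □

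## Appendix II: Proof of Theorem 1

When all covariances equal $\epsilon I$, (2) reads

$$L_{\alpha_i}(P_\epsilon\|Q_{i,\epsilon})=\sum_jp_j\log q_{i,\alpha_i(j)}-\frac n2\log(2\pi\epsilon)-\frac{D_i}{2\epsilon}-\frac n2=\kappa(\epsilon)-J_i(\lambda),$$

and Lemma 1 gives (4). Thus, for any two classes $i$ and $m$,

$$\lim_{\epsilon\to0}\big[\mathrm{EL}(P_\epsilon\|Q_{i,\epsilon})-\mathrm{EL}(P_\epsilon\|Q_{m,\epsilon})\big]=\lim_{\lambda\to\infty}\big[J_m(\lambda)-J_i(\lambda)\big]=\begin{cases}+\infty,&D_i<D_m,\\ R_m-R_i,&D_i=D_m,\\-\infty,&D_i>D_m.\end{cases}$$

This proves (5) and the description of the optimal set. If $i$ is in that set and $m$ is not, the limit is strictly positive, so $m$ is not a maximizer for small $\epsilon$. As there are finitely many classes, the last assertion follows. □

## Appendix III: Proof of Theorem 2

a) Fix $j$, and let $\chi_k$ contain the support of the $j$th query component. By condition 1, $Q=f_k$ on this support, which includes $a_j$. Hence $f_k(a_j)>0$ and $f_l(a_j)=0$ for $l\ne k$. The score $s_j(l)$ is infinite exactly when $f_l(a_j)=0$, so $\beta(j)=k$. Every ratio in (3) with $\gamma=\beta$ therefore equals one almost surely, and $\mathrm{EL}=L_\beta=\mathrm{ALA}$.

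b) For $P_\epsilon$ and $Q_\epsilon$, the score of Definition 1, multiplied by $\epsilon$, is $\|a_j-b_k\|^2_{\Sigma_k}-\epsilon\log q_k$. The finitely many strict inequalities in (1) therefore give $\beta=\alpha$ for all small $\epsilon$, and Lemma 1 applies. □
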